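# Logarithmically Competitive Event-Triggered Tracking of Control-Affine Systems over Multiple Quantized Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares the packets sent by an event-triggered tracking scheme with the fewest input updates needed by a planner who knows the whole reference. The plant is control-affine with independent input directions, and a locally exponentially tracking controller is given. References stay in a compact set, and their feedforward inputs are arbitrary within a bound below the actuator limits. Each input has its own asynchronous network, with sampling intervals and delays of order $\delta$ and acknowledged arrival times. From an initial error of order $\delta$, our decentralized finite-alphabet mechanisms keep the state error below $\delta$. On every reference and every network, they send $O(1+\ell)$ packets per update of a planner with accuracy $\varepsilon$, where $\ell=\ln(1/\delta)/\ln(\delta/\varepsilon)$. This requires $\delta$ to be small and $\delta/\varepsilon$ to exceed a plant constant, and it holds up to a traffic rate independent of $\delta$. The optimal ratio over all causal schemes, including centralized and randomized ones, is $(1+o(1))\ell$ as $\ell,\delta/\varepsilon\to\infty$. Schemes that forward samples of the feedforward input have a ratio of order at least $1/\delta$. Logarithmic ratios are also obtained for output tracking of disturbed minimum-phase plants in a Lipschitz normal form, with ideal links when the relative degree exceeds one.

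## I. Introduction

Event-triggered mechanisms (ETMs) are used in networked control systems to save transmissions [2], [3]. Their theory explains when stability survives the saving, but says much less about how large the saving is. Comparisons with periodic sampling exist for linear stochastic systems [4], [5]. For nonlinear systems, the usual guarantee is a positive inter-event time, which periodic sampling also has.

The issue is acute in tracking, where the feedforward input keeps changing [6]–[8]. Ren, Dimarogonas and Jungers [1] combine several asynchronous networks, zoom quantizers and local ETMs. They aim to transmit as little as possible, give conditions for input-to-state stability, and show the savings by simulation. This leaves a basic question: how close can causal, decentralized ETMs come to the fewest transmissions that the reference at hand requires? A worst-case bound over a class of references does not answer it, because an ETM should also be cheap on easy references.

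In this paper, we answer the question for control-affine plants with independent input directions, a locally exponentially tracking controller, and bounded references. The networks sample at intervals of order $\delta$ and acknowledge arrivals. Following competitive analysis [9], a scheme of accuracy $\delta$ is compared with a clairvoyant planner of accuracy $\varepsilon$, where $\delta/\varepsilon$ exceeds a plant constant. The contributions are as follows.

1. We design ETMs whose packet counts are within a logarithmic factor of the planner's, on each reference and each network separately, up to a fixed traffic rate (Theorem 1). Three-bit packets suffice.
2. We prove a matching lower bound for every such plant (Theorem 2). The optimal ratio is asymptotic to $\ln(1/\delta)/\ln(\delta/\varepsilon)$ when both this quantity and $\delta/\varepsilon$ diverge. Its leading term depends neither on the plant nor on the number of networks. Forwarding feedforward samples with small corrections gives a ratio of order at least $1/\delta$, whatever the triggering rule.
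3. For minimum-phase plants in a Lipschitz normal form, we obtain a logarithmic ratio from local output errors, under unknown disturbances. Any fixed $\delta/\varepsilon>1$ suffices at relative degree one (Theorem 3). A constant $\delta/\varepsilon$ suffices at higher relative degree, over ideal links (Theorem 4).

The closest earlier work known to us is that of Yi and Zhang [10]. They obtain logarithmic competitive ratios for keeping a remote copy of a signal accurate, also with linear predictors; see [11] for a recent related model. There a message resets the copy at once, whereas here it can only change a bounded input of a coupled nonlinear plant. Charging each phase of an online algorithm to one offline update is standard [9], [10]. We also use greedy line fitting [12], zoom quantization [13], the bounded error integral of sigma-delta modulation [14], relay control [15], and Yao's averaging argument [16].

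Section II fixes the notation, and Section III states the problem. Section IV reduces it to scalar models. The ETMs and the main results are in Section V, an example is in Section VI, and Section VII concludes.

## II. Preliminaries

The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, and $\log_q^+x:=\max\{0,\log_qx\}$. Constants $C,C_1,\ldots\ge1$ depend only on the plant, the controller, and the bounds in the assumptions. They never depend on the accuracies, the alphabet, the preview, the reference or the horizon.

Two classical facts [17] are used in Theorem 4.

- (P1) A polynomial of degree at most $m$ that is bounded by $1$ on $[0,A]$ is bounded by $6^m$ on $[0,2A]$.
- (P2) On a unit interval, the derivatives of $z$ of order less than $m$ are bounded by $\sup|z|+\operatorname{ess\,sup}|z^{(m)}|$ times a constant depending only on $m$.

**Definition 1.** Let $\sigma>0$ and $\lambda\ge0$. A closed interval $I$ is *$(\sigma,\lambda)$-flat* for a scalar signal $w$ if some constant $v$ satisfies
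$$\Big|\int_\tau^{\tau'}(w-v)\Big|\le2\sigma+\lambda(\tau'-\tau)\quad\text{for all }\tau\le\tau'\text{ in }I. \tag{1}$$

If $|w|\le U_0$, one may take $|v|\le U_0$. Indeed, $v>U_0$ implies $0\le U_0-w\le v-w$, and the other case is symmetric.

## III. Problem Formulation

### A. Tracking Problem

The plant and the reference system are
$$\dot x_{\rm p}=f(x_{\rm p})+G(x_{\rm p})u,\qquad \dot x_{\rm r}=f(x_{\rm r})+G(x_{\rm r})u_{\rm f}, \tag{2}$$
with outputs $y_{\rm p}=g_{\rm p}(x_{\rm p})$ and $y_{\rm r}=g_{\rm p}(x_{\rm r})$. The input $u\in\mathbb R^N$ must satisfy $|u|_\infty\le\bar U$.

Fix $U_0\in(0,\bar U)$ and a compact set $\mathcal X$ with nonempty interior. A reference is *admissible on $[0,t]$* if $u_{\rm f}$ is measurable, $|u_{\rm f}|_\infty\le U_0$ at all times, and $x_{\rm r}$ stays in $\mathcal X$ on $[0,t]$.

Let $\eta:=x_{\rm p}-x_{\rm r}$ and $y_\eta:=y_{\rm p}-y_{\rm r}$. Without networks, the input is $u=u_{\rm f}+u_{\rm c}$, where
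$$\dot x_{\rm c}=f_{\rm c}(x_{\rm c},y_\eta,y_{\rm r}),\qquad u_{\rm c}=g_{\rm c}(x_{\rm c},y_\eta,y_{\rm r}). \tag{3}$$
Put $\xi:=(\eta,x_{\rm c})$.

**Assumption 1.** The maps $f,G,g_{\rm p},f_{\rm c},g_{\rm c}$ are twice continuously differentiable, and $G$ has rank $N$ on $\mathcal X$. Both $f_{\rm c}$ and $g_{\rm c}$ vanish at every point $(0,0,y)$. Along every admissible reference, the linearization $\dot\xi=\mathcal A(\tau)\xi$ of the network-free loop at $\xi=0$ has a transition matrix bounded by $Me^{-\rho(\tau'-\tau)}$, with fixed $M,\rho>0$.

### B. Information Transmission over Multiple Networks

The actuators apply $u=\hat u_{\rm f}+\hat u_{\rm c}$, where a hat denotes a value held constant between arrivals. The value $\hat u^i_{\rm f}$ is set by the $i$-th ETM through the $i$-th network.

**Assumption 2.** The sampling instants $0=t_0^i<t_1^i<\cdots\to\infty$ of the $i$-th ETM have gaps at most $T$. A packet sent at $t_j^i$ arrives in $[t_j^i,t_{j+1}^i]$, and packets are processed in order. The sender learns the arrival time by $t_{j+1}^i$.

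The sampling instants and delays of different networks are unrelated. Acknowledgments are unnecessary if the delay is a known constant. Otherwise there is one per packet, and we do not count them.

The $i$-th ETM reads only its own clock and samples of
$$F_i(\tau):=\int_0^\tau u^i_{\rm f},\qquad V_i(\tau):=\int_0^\tau(\hat u^i_{\rm f}-u^i_{\rm f}). \tag{4}$$

The controller (3) is driven by $\hat y_\eta$ and $\hat y_{\rm r}$, and is served by *background traffic*. Each entry of $y_\eta,y_{\rm r},u_{\rm c}$ is sent with period $h/2$, arbitrary phase, and delay at most $h/2$. The quantization error is at most $\nu$ for entries of $y_\eta$ and $u_{\rm c}$, and at most $h$ for entries of $y_{\rm r}$. These holds start from the quantized values at time $0$. The parameter $\nu$ will be proportional to the accuracy, while $h$ will not depend on it.

### C. Clairvoyant Benchmark

**Definition 2.** Given a reference, $K_i(\varepsilon,t)$ is the least $K$ for which the plant has a solution $\tilde x$ on $[0,t]$, with a measurable input $v$, such that
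$$|\tilde x-x_{\rm r}|\le\varepsilon,\qquad |v|_\infty\le\bar U,$$
and $v_i$ is piecewise constant with $K$ pieces.

This planner knows the future, chooses its initial state, and suffers no sampling, delay or quantization. It may also vary all other inputs freely in order to spare the $i$-th network.

A *causal scheme with preview $\theta\ge0$* starts from $x_{\rm p}(0)=x_{\rm r}(0)$ and applies piecewise constant inputs within the actuator limits. Its input on $[0,\tau]$ is a measurable function of $x_{\rm r}(0)$, of $u_{\rm f}$ on $[0,\tau+\theta]$, and of a random seed. It has *accuracy $\delta$* if, for every seed, $|\eta|\le\delta$ as long as the reference is admissible. An *update* is a change in one input.

## IV. Development of Scalar Models

The first lemma shows that the tracking error and the integrated input error control each other.

**Lemma 1.** Under Assumption 1, there is $C_1$ with the following properties. Let the reference be admissible on $[0,t]$, and let $\tilde x$ be a plant solution with input $|v|_\infty\le\bar U$.

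(a) If $|\tilde x-x_{\rm r}|\le\varepsilon\le1$ on $[\tau,\tau']\subset[0,t]$, then $\big|\int_\tau^{\tau'}(v-u_{\rm f})\big|\le C_1\varepsilon(1+\tau'-\tau)$.

(b) If $\tilde x(0)=x_{\rm r}(0)$ and $\big|\int_0^\tau(v-u_{\rm f})\big|\le\sigma$ on $[0,t]$, then $|\tilde x-x_{\rm r}|\le C_1e^{C_1t}\sigma$ on $[0,t]$, provided this bound is at most $1$.

*Proof.* The difference $z:=\tilde x-x_{\rm r}$ satisfies
$$\dot z=G(x_{\rm r})(v-u_{\rm f})+E,\qquad E:=f(\tilde x)-f(x_{\rm r})+(G(\tilde x)-G(x_{\rm r}))v,$$
and $|E|\le C|z|$ while $|z|\le1$. Let $H:=(G^\top G)^{-1}G^\top$. Along $x_{\rm r}$, both $G$ and $H$ are bounded and Lipschitz in time, uniformly in the reference. Integrating $v-u_{\rm f}=H\dot z-HE$ by parts gives (a).

For (b), let $W(\tau):=\int_0^\tau(v-u_{\rm f})$. The derivative of $z-G(x_{\rm r})W$ is bounded by $C(|z|+\sigma)$, and Gronwall's inequality applies. ∎

By (a), every interval on which the planner holds $v_i$ is $(C_1\varepsilon,C_1\varepsilon)$-flat for $u_{\rm f}^i$, whatever the other inputs do. The next lemma shows that keeping each $V_i$ small is enough for tracking, on any horizon.

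**Lemma 2.** Let Assumption 1 hold and put $U:=(U_0+\bar U)/2$. There are $h,\nu_0>0$ and $C_2$ such that the following holds for $0<\nu\le\nu_0$. Suppose that $|\xi(0)|\le\nu$, and that $|\hat u_{\rm f}|_\infty\le U$ and $|V|_\infty\le\nu$ along an admissible reference. Then $|\xi|\le C_2\nu$ and $|u|_\infty\le\bar U$, and the background quantizers need at most $C$ levels.

*Proof.* Put $S(\tau):=\nu+\max_{[0,\tau]}|\xi|$, and consider times at which $S\le h\le1$. The implied constants below do not depend on $h$ or $\nu$.

Since $f_{\rm c}$ and $g_{\rm c}$ vanish at $(0,0,y)$, the signals $y_\eta,\hat y_\eta,u_{\rm c},\hat u_{\rm c},\dot x_{\rm c}$ are $O(S)$. Also $\dot x_{\rm p}=O(1)$. As in averaging theory, define $\chi:=(\eta-G(x_{\rm p})V,\,x_{\rm c})$. The derivative of its first block is
$$f(x_{\rm p})-f(x_{\rm r})+(G(x_{\rm p})-G(x_{\rm r}))u_{\rm f}+G(x_{\rm p})\hat u_{\rm c}+O(\nu). \tag{5}$$
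Thus $\dot\chi=O(S)$ and $\xi-\chi=O(\nu)$.

It follows that $\xi$ has changed by $O(hS+\nu)$ over the last $2h$ time units. The same is true of $y_\eta=Dg_{\rm p}(x_{\rm r})\eta+O(S^2)$, while $y_{\rm r}$ has changed by $O(h)$. The derivatives of $f_{\rm c}$ and $g_{\rm c}$ in their third argument are $O(S)$. Hence $\dot x_{\rm c}$ and $\hat u_{\rm c}$ differ by $O(hS+\nu)$ from their network-free values at the current state.

Using (5) and $S^2\le hS$, we get $\dot\chi=\mathcal A\chi+O(hS+\nu)$. Variation of constants gives $S\le C'(hS+\nu)$ for some $C'\ge1$.

Take $h=1/(2C')$, $C_2=2C'$ and $\nu_0<h/C_2$. Then $S\le C_2\nu<h$, so by continuity $S$ never reaches $h$. Decreasing $\nu_0$ ensures $|\hat u_{\rm c}|_\infty\le\bar U-U$. Finally, $y_\eta$ and $u_{\rm c}$ are $O(\nu)$ with resolution $\nu$, and $y_{\rm r}$ is bounded with resolution $h$. ∎

## V. Main Results

### A. Decentralized Event-Triggered Mechanisms

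We drop the index $i$ and consider
$$\dot V=\hat u-w,\qquad |w|\le U_0<U,\qquad F(\tau):=\int_0^\tau w. \tag{6}$$
The parameters are $\sigma,\gamma>0$, $\lambda\ge0$, and an integer $q\ge2$. Put $\omega:=(U-U_0)/(2U)<1/2$ and $\iota:=2UT$. We require
$$2\lambda\le U-U_0,\qquad \iota\le\omega\gamma/8. \tag{7}$$

*Epochs.* The first epoch starts at time $0$. At the sampling instant $t_j$, let $\mathcal I(t_j)$ be the set of $v\in[-U_0,U_0]$ that satisfy (1) for all pairs of sampling instants from the start of the current epoch to $t_j$. If this set is empty, a new epoch starts at $t_j$, with $\mathcal I(t_j):=[-U_0,U_0]$.

Within an epoch these sets are nested closed intervals. If the *age* $A$ is the time since the epoch started, the length of $\mathcal I$ is at most $2\lambda+4\sigma/A$.

*Quantizer.* The sender and the receiver store a cell $[\alpha,\alpha+\mu]$. The root cell is $[-U_0,U_0]$, and the children of a cell are
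$$\Big[\alpha+\frac{k\mu}{2q},\ \alpha+\frac{(k+2)\mu}{2q}\Big],\qquad k=0,\ldots,2q-2.$$
A cell *covers* $\mathcal I$ if $\mathcal I\subset[\alpha-\lambda,\alpha+\mu+\lambda]$. If it does, then
$$A\ge8q\sigma/\mu\quad\Longrightarrow\quad\text{some child covers }\mathcal I. \tag{8}$$
Indeed, $\mathcal I$ then has length at most $2\lambda+\mu/(2q)$, and one can take the last child whose left endpoint is at most $\min\mathcal I+\lambda$.

*Triggering rule.* The ETM has a sign $s\in\{\pm1\}$ and two modes, *cruise* and *brake*. It starts in cruise mode with $s=1$ and $\hat u=0$. At a sampling instant it sends a packet only in the following cases.

| Mode | Condition | Action | Event |
|---|---|---|---|
| cruise | $sV\le-(\sigma+\gamma)$ | flip $s$ and send a cruise packet | reversal |
| cruise | $sV\ge\sigma+2\gamma$ | enter brake mode and command $\hat u=-sU$ | brake |
| brake | $sV\le\sigma+\gamma$ | enter cruise mode and send a cruise packet | release |

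The first cruise packet of an epoch resets the cell to the root. Each later one moves to a child covering $\mathcal I$ if there is one, and otherwise keeps the cell. With the updated cell, a cruise packet commands
$$\hat u=\alpha-2\lambda\ \text{ if }s=1,\qquad \hat u=\alpha+\mu+2\lambda\ \text{ if }s=-1. \tag{9}$$

By (7), $|\hat u|\le U$. There are $2q+2$ symbols: brake, root, keep, and the children. The receiver needs no clock to decode them. It flips $s$ whenever a cruise packet arrives in cruise mode.

Define $Q:=\lceil40q\sigma/\gamma\rceil$. Let $B:=0$ if $\gamma\ge3\sigma$, and $B:=1+8\sigma/(\omega\gamma)$ otherwise.

**Lemma 3.** Let Assumption 2 and (6)–(7) hold, with $|V(0)|\le\sigma$.

(a) For every $w$, $|V|<\sigma+3\gamma$ at all times.

(b) Suppose that $[0,t]$ is a union of $K$ intervals that are $(\sigma,\lambda)$-flat for $w$. Then, for every positive $\Lambda\ge\lambda$, the number of packets sent in $[0,t]$ satisfies
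$$n(t)\le(1+2B)\Big[3K+KQ\Big(1+\log_q^+\frac{\mu_0}{\Lambda}\Big)+\frac{5\Lambda t}{\gamma}\Big],\qquad \mu_0:=2U_0. \tag{10}$$

(c) Suppose that $w$ and the sampling instants are known $\theta\ge2T$ ahead, and that one packet per epoch may be longer. Then a variant of the ETM satisfies (a) and (b) with $\mu_0:=\min\{2U_0,16q\sigma/\theta\}$.

*Proof.* **Step 1: accuracy.** Between consecutive sampling instants, $V$ moves by at most $\iota\le\gamma/16$. By induction, after each decision, $-(\sigma+\gamma)<sV<\sigma+2\gamma$ in cruise mode and $sV>\sigma+\gamma$ in brake mode. At each cruise packet, with the updated sign,
$$|sV-\sigma-\gamma|\le\iota. \tag{11}$$
A brake is sent with $sV<\sigma+2\gamma+\iota$. Then $sV$ rises by at most $\iota$ until the packet arrives, and decreases while the brake is held. This proves (a).

**Step 2: number of epochs.** Two successive epochs cannot start in the same flat interval, since the set tested at the second start would be nonempty. So at most $K$ epochs start in $[0,t]$.

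**Step 3: a comparison function.** Fix an epoch, truncated at $t$, and choose $v$ in its last set $\mathcal I$. Define
$$P(\tau):=v\tau+\min_k\{F(t_k)-vt_k+\sigma+\lambda|\tau-t_k|\},$$
where $t_k$ ranges over the sampling instants of the epoch. Then $|\dot P-v|\le\lambda$ almost everywhere. By (1), $|P-F|\le\sigma$ at those instants.

Let $D:=V+F-P$. Then $\dot D=\hat u-\dot P$ and $|\dot D|\le2U$. At the sampling instants of the epoch, $|D-V|\le\sigma$.

Every cell selected in the epoch satisfies $v\in[\alpha-\lambda,\alpha+\mu+\lambda]$. So while its value (9) is held,
$$-(\mu+4\lambda)\le s\dot D\le0. \tag{12}$$
While a brake is held, $s\dot D\le-U+U_0+\lambda\le-\omega U$.

Let a cruise packet with sign $s$ and cell length $\mu$ be sent at $\tau$ in the epoch. By (11),
$$\gamma-\iota\le sD(\tau)\le\gamma+2\sigma+\iota. \tag{13}$$
If the next packet is sent at $\tau'$ in the same epoch, then (12) and the delay bound give
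$$-\iota-(\mu+4\lambda)(\tau'-\tau)\le s(D(\tau')-D(\tau))\le\iota. \tag{14}$$

**Step 4: brakes.** Suppose that the packet at $\tau'$ is a brake. Then $sV$ has risen by at least $\gamma-\iota$, and by (14) it has risen by at most $2\sigma+\iota$. This is impossible if $\gamma\ge3\sigma$.

Otherwise, suppose that the release occurs at $\tau''$ in the same epoch. Since $sV$ has fallen by at least $\gamma$, the brake has been held for at least $(\gamma-\iota)/(2U)$ time units. Therefore
$$s(D(\tau'')-D(\tau))\le\iota-\omega(\gamma-\iota)/2\le-\omega\gamma/4.$$
By (13), at most $B$ brake–release pairs occur in a row after a cruise packet of the epoch.

Let $n_{\rm rev}$ count the reversals after the first cruise packet of the epoch. At most one brake precedes that packet, and at most one is unmatched at the end. So the epoch contains at most $(1+2B)(3+n_{\rm rev})$ packets.

**Step 5: reversals.** Suppose that the packet at $\tau'$ is a reversal. Then $sD(\tau')\le-\gamma$, and (13)–(14) give
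$$(\mu+4\lambda)(\tau'-\tau)\ge\gamma. \tag{15}$$
These waiting intervals $[\tau,\tau']$ have disjoint interiors. Those with $\mu\le\Lambda$ last at least $\gamma/(5\Lambda)$, so all epochs together contain at most $5\Lambda t/\gamma$ of them.

Now fix a cell length $\mu>\Lambda$, and suppose that the epoch has $k\ge2$ waiting intervals with this cell length. Each lasts at least $\gamma/(5\mu)$. The cruise packet opening the last of them kept its cell. By (8), its age $A$ satisfies
$$(k-1)\frac{\gamma}{5\mu}\le A<\frac{8q\sigma}{\mu}.$$
Thus $k\le Q$, which also holds if $k\le1$. At most $1+\log_q^+(\mu_0/\Lambda)$ cell lengths exceed $\Lambda$. Summing over the epochs proves (b).

**Step 6: preview.** Let $t'$ be the last sampling instant of the epoch with age at most $\theta$, and let $A'$ be its age. The first cruise packet now names a cell of length $\mu'<8q\sigma/A'$ covering $\mathcal I(t')$. Such a cell exists by repeated use of (8); if $A'=0$, take the root. Later cruise packets use $\mathcal I(\max\{t_j,t'\})$. Steps 1–5 apply as before, with $v$ also chosen in $\mathcal I(t')$.

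If the epoch continues after $t'$, then $A'\ge\theta-T\ge\theta/2$, so $\mu'\le\mu_0$. If it ends at $t'$, each waiting interval with $\mu>\Lambda$ lasts at least $\gamma/(5\mu')>A'/Q$, so there are at most $Q$ of them. Both cases give (10). ∎

### B. Tracking Performance Analysis

**Theorem 1.** Let Assumptions 1–2 hold. There is $C$ such that the following is true whenever $q\ge2$ is an integer and
$$0<Cq\varepsilon\le\delta\le1/C,\qquad T\le\delta/C,\qquad|\xi(0)|\le\delta/C.$$
The ETMs can be tuned, independently of the reference, so that every reference admissible on $[0,t]$ yields $|\eta|\le\delta$ and $|u|_\infty\le\bar U$ on $[0,t]$. For every $i$, with $K_i:=K_i(\varepsilon,t)$, the $i$-th ETM sends
$$n_i(t)\le K_i\Big(9+\log_q^+\frac{C\min\{1,t/K_i\}}{\delta}\Big)+5t \tag{16}$$
packets from an alphabet of $2q+2$ symbols. The background traffic is at most $C(1+t)$ packets from alphabets of size at most $C$.

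With preview $\theta$ and the longer packets of Lemma 3(c), the denominator $\delta$ in (16) may be replaced by $\delta+\theta$.

*Proof.* Take $w=u_{\rm f}^i$, $U=(U_0+\bar U)/2$, and
$$\nu=\delta/C_2,\qquad\sigma=\lambda=C_1\varepsilon,\qquad\gamma=(\nu-\sigma)/3.$$
For large $C$, we have (7), $\nu\le\nu_0$, $\gamma\ge\nu/4$ and $\gamma\ge40q\sigma$. In particular, $Q=1$ and $B=0$. Lemma 3(a) gives $|V|_\infty\le\nu$. Lemma 2 then gives the claims on $\eta$, $u$ and the background traffic.

By Lemma 1(a), $[0,t]$ is a union of $K_i$ flat intervals for $u_{\rm f}^i$. Apply (10) with $\Lambda=\gamma\max\{1,K_i/t\}$. Its last term is at most $5K_i+5t$, and $\mu_0/\gamma\le C/\delta$. This is (16).

If $\theta\ge2T$, Lemma 3(c) also gives $\mu_0/\gamma\le1/\theta$. If $\theta<2T$, then $\theta\le2\delta$. In both cases the preview claim follows after enlarging $C$. ∎

The theorem compares two different accuracies. On each fixed reference, however, the comparison holds at equal accuracies on most scales.

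**Corollary 1.** In Theorem 1, take $q=2$, $c=2C$ and $(\delta,\varepsilon)=(c^{-j},c^{-j-1})$. Fix a reference admissible on $[0,t]$, an index $i$, and $p\in(0,1)$. For all $j\ge1$ outside a set of upper density at most $p$,
$$n_i(t)\le c^{1/p}\big(9+\log_2(C/\delta)\big)K_i(\delta,t)+5t.$$

*Proof.* Replace $u_{\rm f}^i$ by its averages over a uniform partition. Lemma 1(b) then gives $K_i(c^{-j},t)=O(c^j)$, with a constant depending on $t$. This sequence is nondecreasing and at least $1$. Hence at most $pJ+O(1)$ of its first $J$ successive ratios exceed $c^{1/p}$. Apply (16) at the other indices. ∎

### C. Lower Bounds

**Theorem 2.** Under Assumption 1, there are $t_*\in(0,1]$ and $C$ such that the following hold for every $i$ and all $0<\varepsilon\le\delta\le1$.

(a) Let $K\ge1$ be an integer and $p\in(0,1/2]$. For every causal scheme with preview $\theta$ and accuracy $\delta$, some admissible reference has $K_i(\varepsilon,t_*)\le K$ and forces, in expectation, at least
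$$(1-p)K\left\lfloor\frac{\ln\big(1/(CK(\varepsilon+\theta))\big)}{\ln\big(C\delta/(p\varepsilon)\big)}\right\rfloor \tag{17}$$
updates of $u_i$ in $[0,t_*]$.

(b) Call a scheme *sample-forwarding* if each value of $u_i$ lies within $U_0/2$ of some value of $u_{\rm f}^i$. There is an admissible reference with $K_i(\varepsilon,t_*)=1$ on which every such scheme of accuracy $\delta$ makes at least $1/(C\delta)-1$ updates, even with unlimited preview.

*Proof.* Start at an interior point of $\mathcal X$. Choose $t_*\le1$ so that every input bounded by $U_0$ is admissible on $[0,t_*]$. Set $u_{\rm f}^k=0$ for $k\ne i$, and let $\sigma:=\varepsilon/(C_1e^{C_1})$. By Lemma 1(a), a scheme of accuracy $\delta$ satisfies
$$\Big|\int_I(u_i-u_{\rm f}^i)\Big|\le2C_1\delta\quad\text{for every interval }I\subset[0,t_*]. \tag{18}$$

(a) The reference will reveal the planner's level one digit at a time. Divide $[0,t_*]$ into $K$ blocks of length $L=t_*/K$. Put
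$$\beta:=\frac{64C_1\delta}{p\sigma},\qquad\tau_j:=\Big(\frac{\sigma}{U_0}+4\theta\Big)\beta^{j-1},\qquad a_j:=\frac{\sigma}{8\tau_j},\qquad J:=\Big\lfloor\log_\beta\frac L{\tau_1}\Big\rfloor.$$
We may assume $J\ge1$. Let $\phi_j(\tau)$ equal $0$ on $[0,\tau_j]$, equal $2(\tau-\tau_j)$ on $[\tau_j,2\tau_j]$, and equal $\tau$ afterwards.

For each block, draw independent variables $Z_1,\ldots,Z_J$, with $Z_j$ uniform on $[-a_j,a_j]$. In the local time of the block, set
$$F:=\sum_jZ_j\phi_j,\qquad u_{\rm f}^i:=\dot F,\qquad v:=\sum_jZ_j.$$
Both $|u_{\rm f}^i|$ and $|v|$ are at most $4a_1\le U_0$. Moreover,
$$|F(\tau)-v\tau|\le\sum_{j:\,2\tau_j>\tau}a_j\tau\le\sigma/2,\qquad F(L)=vL.$$
By Lemma 1(b), holding $v$ on each block tracks within $\varepsilon$. Hence $K_i(\varepsilon,t_*)\le K$.

Consider the window $(\tau_j/2,\tau_{j+1}/2)$ of a block, for $j\le J$. Let $u^\circ$ be the value of $u_i$ just after its left endpoint. Since $\tau_j/2+\theta<\tau_j$, the variable $Z_j$ is independent of $(u^\circ,Z_1,\ldots,Z_{j-1})$.

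On $(2\tau_j,\tau_{j+1}/2)$, whose length is at least $\beta\tau_j/4$, the feedforward input equals $Z_1+\cdots+Z_j$. If the window contains no update, (18) implies
$$|u^\circ-Z_1-\cdots-Z_j|\le\frac{8C_1\delta}{\beta\tau_j}=pa_j.$$
This has probability at most $p$. The $KJ$ windows are disjoint, so the expected number of updates is at least $(1-p)KJ$. Some realization of the reference attains this bound, which gives (17).

(b) Let $u_{\rm f}^i$ alternate between $\pm U_0$ with half-period $\sigma/U_0$. Its integral over any interval is at most $\sigma$ in magnitude. By Lemma 1(b), the input $v=0$ tracks within $\varepsilon$. A sample-forwarding scheme has $|u_i|\ge U_0/2$. By (18), each of its holds lasts at most $2(2C_1\delta+\sigma)/U_0$, and the claim follows. ∎

Fix $b$ so that the background traffic and the term $5t$ in (16) add up to at most $b(1+t)$. Let $R^*(\delta,\varepsilon,\theta)$ be the infimum of all $R\ge0$ for which some causal scheme with preview $\theta$ and accuracy $\delta$ makes at most
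$$R\,K_i(\varepsilon,t)+b(1+t)$$
expected updates of $u_i$, for all $i$, all $t$ and all admissible references.

**Corollary 2.** Let Assumption 1 hold. Let $0<2C\varepsilon\le\delta\le1/C$, with $C$ from Theorem 1, and let $\delta+\theta\le1$. Put
$$\ell:=\frac{\ln\big(1/(\delta+\theta)\big)}{\ln(\delta/\varepsilon)}.$$
Then $R^*=O(1+\ell)$, and $R^*=\Theta(\ell)$ as $\ell\to\infty$. If also $\delta/\varepsilon\to\infty$, then $R^*/\ell\to1$.

*Proof.* For the upper bound, take $q=\lfloor\delta/(C\varepsilon)\rfloor$ in Theorem 1. Each packet causes at most one update. For the lower bound, take $K=1$ and $p=\min\{1/2,1/\ln(\delta/\varepsilon)\}$ in (17), and subtract the allowance $b(1+t_*)\le2b$. ∎

**Remark 1.** The lower bound permits centralized, undelayed and unquantized communication, while the upper bound uses none of these. Thus only causality contributes to the leading term. A fixed positive preview gives a bounded ratio. Since (17) is proportional to $K$ for each fixed $K$, the logarithm is not a one-time learning cost.

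In contrast to [1], [6], [7], the transmitted value here is not a sample of the feedforward input. By Theorem 2(b), this change is necessary. As long as the feedback term and the quantization errors total at most $U_0/2$, no choice of sampling times gives a ratio of smaller order than $1/\delta$.

### D. Output Tracking under Disturbances

We now remove the feedforward signal, the controller (3) and the background traffic. Consider a plant of relative degree $m\ge1$ in the form
$$y^{(m)}=u-\sum_{k=1}^{m-1}M_ky^{(k)}-\varphi(\tau,y,\zeta),\qquad\dot\zeta=\psi(\tau,y,\zeta). \tag{19}$$
Here $y,u\in\mathbb R^N$, the matrices $M_k$ are constant, and the dependence on $\tau$ represents unknown disturbances. The reference $y_{\rm r}$ has a locally Lipschitz derivative of order $m-1$. The error $V:=y-y_{\rm r}$ satisfies
$$V^{(m)}=u-w,\qquad w:=y_{\rm r}^{(m)}+\sum_kM_ky^{(k)}+\varphi(\tau,y,\zeta). \tag{20}$$

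**Assumption 3.** The maps $\varphi,\psi$ are measurable and locally bounded in time, and uniformly Lipschitz in $(y,\zeta)$. Responses of the $\zeta$-system from the same initial state satisfy $\sup_{[0,t]}|\zeta-\tilde\zeta|\le C\sup_{[0,t]}|y-\tilde y|$. Initially, $V=\cdots=V^{(m-1)}=0$. The input $u^*$ that gives $y\equiv y_{\rm r}$ satisfies $|u^*|_\infty\le U_1$, for a fixed $U_1\in(0,\bar U)$.

In this subsection, accuracy means a bound on $|y-y_{\rm r}|_\infty$. The planner defining $K_i$ starts from the plant's initial state and also knows the disturbances. We put $U_0:=(U_1+\bar U)/2$.

**Theorem 3.** Let $m=1$ and let Assumptions 2–3 hold. There is $C$ such that the following is true for $0<\varepsilon<\delta\le1/C$ and $T\le(\delta-\varepsilon)/C$. The ETMs of Section V-A, each measuring only samples of its own $V_i$, achieve accuracy $\delta$ within the actuator limits. Moreover:

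(a) For each fixed $c=\delta/\varepsilon>1$, with six symbols,
$$n_i(t)\le C_c\big(K_i(\varepsilon,t)\ln(1/\delta)+t\big),$$
where $C_c$ depends also on $c$.

(b) If $\delta\ge(120q+1)\varepsilon$, then (16) holds with $Ct$ in place of $5t$.

*Proof.* By Assumption 3, there is $\kappa$ such that every solution satisfies $|w-u^*|_\infty\le\kappa\sup|V|_\infty$, with the supremum over the past. Take
$$U=\bar U,\qquad\sigma=\varepsilon,\qquad\lambda=2\kappa\delta,\qquad\gamma=(\delta-\varepsilon)/3.$$
For large $C$, (7) holds and $U_1+\kappa\delta\le U_0$. Each ETM computes $F_i=\int_0^\tau u_i-V_i$ from its samples and the arrival times.

As long as $|V|_\infty\le\delta$, we have $|w|_\infty\le U_0$, and Lemma 3(a) gives $|V|_\infty<\delta$. By continuity, this holds at all times.

Let $\tilde V,\tilde w$ be the planner's signals in (20). Then
$$w_i-v_i=-\dot{\tilde V}_i+(w_i-\tilde w_i),\qquad|\tilde V_i|\le\sigma,\qquad|w_i-\tilde w_i|\le\lambda.$$
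So each hold of $v_i$ is $(\sigma,\lambda)$-flat for $w_i$. Apply (10) with $\Lambda=\max\{\lambda,\gamma,\gamma K_i/t\}$. In (a), take $q=2$; then $B$, $Q$ and $\lambda/\gamma$ are independent of $\delta$. In (b), $B=0$, $Q=1$ and $\gamma\ge\delta/4$. ∎

**Remark 2.** For $\dot y=u$, Theorem 2(a) shows that the logarithm is needed for every fixed $c\ge1$. No logarithmic bound holds for $c<1$. A triangular reference with slopes $\pm U_1$ and peaks $\pm\varepsilon$ has $K_1=1$. An error below $\varepsilon$ forces $y$ to alternate in sign at the peaks, which takes order $1/\varepsilon$ updates per unit time.

**Theorem 4.** Let $m\ge2$ and let Assumption 3 hold. Suppose that the $i$-th ETM observes $V_i,\ldots,V_i^{(m-1)}$ continuously, and that packets are neither delayed nor quantized. There are $c,C$ such that, for $0<\varepsilon\le1/C$, decentralized ETMs achieve accuracy $c\varepsilon$ within the actuator limits, with
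$$n_i(t)\le C\big(K_i(\varepsilon,t)+t\big)\ln(1/\varepsilon).$$

Conversely, consider the scalar plant $y^{(m)}=u$, and fix $c\ge1$ and $K$. As $\varepsilon\to0$, every causal scheme without preview and with accuracy $c\varepsilon$ makes $\Omega(K\ln(1/\varepsilon))$ expected updates on some reference with $K_1(\varepsilon,1)\le K$.

*Proof.* **Construction.** Drop the index $i$, and assume for now that $|w|\le U_0$. Measure $V$ in units of $\varepsilon$ and time in units of $\varepsilon^{1/m}$. This preserves $V^{(m)}=u-w$. Write $\mathbf z:=(z,\ldots,z^{(m-1)})$ for any signal $z$, and put $\omega':=(\bar U-U_0)/2$. The ETM knows the $m$-fold integral $F$ of $w$.

An epoch now ends when the distance of $F$ from the polynomials of degree at most $m$, in the supremum norm over the epoch, reaches $3$. It also ends when its age reaches $\varepsilon^{-1/m}$.

A sampled chain of integrators is controllable. By time scaling, any state in a given bounded set can therefore be steered to zero in a fixed time $H\ge1$, using $m$ constant pieces bounded by $\omega'$. The ETM uses two procedures.

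An *attempt* starts with $|\mathbf V|\le1$ at an age $A\ge A_0$, where $A_0\ge1$ satisfies $3(2m/A_0)^m\le\omega'$. Choose a polynomial $P$ of degree at most $m$ within $3$ of $F$ on the epoch so far. Taking an $m$-th finite difference with step $A/m$ gives $|P^{(m)}|\le U_0+\omega'$. The attempt ends when the epoch ends or $|P-F|$ reaches $6^{m+1}+4$. Until then, (P2) bounds $|\mathbf P-\mathbf F|$ by a constant.

The signal $z:=V+F-P$ satisfies $z^{(m)}=u-P^{(m)}$ and starts in a fixed bounded set. Steer $\mathbf z$ to zero, and then hold $u=P^{(m)}$. This takes at most $m+1$ packets and keeps $|\mathbf V|$ below a constant $\varrho\ge1$.

A *recovery* starts with $|\mathbf V|\le\varrho$. Compute a steering trajectory $\mathbf z$ from $\mathbf V$ to zero. Apply $u=-\bar U\operatorname{sgn}(V^{(m-1)}-z^{(m-1)})$, sampled with step $h'$ and with $\operatorname{sgn}0:=1$. Since $|w+z^{(m)}|\le\bar U$, the difference $V^{(m-1)}-z^{(m-1)}$ stays within $2\bar Uh'$. For a small constant $h'$, the recovery ends with $|\mathbf V|\le1$, after a bounded number of packets.

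Each attempt is followed by a recovery. At time $0$ and after each recovery, the ETM starts an attempt if the age is at least $A_0$, and a recovery otherwise. Thus $|\mathbf V|\le c$, where $c$ depends only on $m$, $U_0$ and $\bar U$.

In the original units, $|V^{(k)}|\le c\,\varepsilon^{1-k/m}$ for $k<m$. Hence $|w-u^*|_\infty\le C\varepsilon^{1/m}$. For small $\varepsilon$, continuity justifies the assumption $|w|_\infty\le U_0$.

**Packet count.** Let an attempt start at age $A$. At any later age $A'\le2A$ of the same epoch, some polynomial $P'$ of degree at most $m$ is within $3$ of $F$ on the epoch so far. Then $|P-P'|\le6$ up to age $A$, and (P1) gives $|P-F|\le6^{m+1}+3$ up to age $A'$.

So an attempt lasts until the epoch ends or its age has doubled. At most $A_0+1$ recoveries per epoch start at an age below $A_0$. Each epoch therefore costs $O(\ln(1/\varepsilon))$ packets.

Return to the original units. For the planner's solution,
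$$w=v-\tilde V^{(m)}+\sum_{k=1}^{m-1}M_k(y-\tilde y)^{(k)}+O(\varepsilon),\qquad|y-\tilde y|_\infty\le(c+1)\varepsilon.$$
Integrate $m$ times over an interval of length at most $\tau_*\le1/2$ on which $v_i$ is constant. There $F_i$ is within $\varepsilon+C\varepsilon\tau_*$ of a polynomial of degree at most $m$. Fix $\tau_*$ so that this is at most $2\varepsilon$. Such an interval contains at most one epoch start, and $K_i+t/\tau_*$ of them cover $[0,t]$. This proves the upper bound.

**Converse.** Repeat the proof of Theorem 2(a) on $K$ blocks of length $1/K$, with
$$\tau_j=\varepsilon^{1/m}\beta^{j-1},\qquad a_j=\frac{\varepsilon}{C\tau_j^m},\qquad\phi_j(\tau)=\frac{\tau^m}{m!}\,\Xi(\tau/\tau_j).$$
Here $\Xi$ is smooth and increases from $0$ on $[0,1]$ to $1$ on $[2,\infty)$. Let $y_{\rm r}^{(m)}=F^{(m)}$ on each block.

For large $C$, we have $|F^{(m)}|\le U_1$ and $|F-v\tau^m/m!|\le\varepsilon$. The latter difference vanishes near the end of the block. Hence $K_1(\varepsilon,1)\le K$.

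If the $j$-th window has no update, an $m$-th finite difference of $V$ on $[2\tau_j,\tau_{j+1}/2]$ gives
$$|u^\circ-Z_1-\cdots-Z_j|\le c\varepsilon\Big(\frac{8m}{\beta\tau_j}\Big)^m.$$
For a large constant $\beta\ge8$, the right side is at most $a_j/2$. So each of the $\Omega(K\ln(1/\varepsilon))$ windows contains an update with probability at least $1/2$. ∎

## VI. Numerical Example

Consider the two coupled robot arms of [1], with disturbance torques $d_i$ added:
$$\ddot{\mathfrak q}_i=-a_i\sin\mathfrak q_i+b_{i1}(\mathfrak q_1-\mathfrak q_2)+b_{i2}(\dot{\mathfrak q}_1-\dot{\mathfrak q}_2)+c_iu_i+d_i.$$
Suppose that the arms start on the reference and that the input needed for exact tracking is bounded by $U_1<\bar U$.

With $y_i=(\mathfrak q_i+\dot{\mathfrak q}_i)/c_i$ and $\zeta=\mathfrak q$, the plant has the form (19) with $m=1$ and $\dot\zeta_i=-\zeta_i+c_iy_i$. So Theorem 3 applies. With $y_i=\mathfrak q_i/c_i$, it has the form (19) with $m=2$, and Theorem 4 covers position tracking.

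We next evaluate the scalar bounds for one channel; these numbers are not simulation results. Take $U_0=5$, $U=10$, $q=2$, $\sigma=10^{-6}$, $\lambda=0$, $\gamma=8\times10^{-5}$ and $T\le1.25\times10^{-7}$. Lemma 3(a) gives $|V|<2.41\times10^{-4}$ for every $w$.

If $[0,1]$ is flat for $w$, then (10) with $\Lambda=\gamma$ gives at most $25$ three-bit packets. One such $w$ alternates between $\pm5$ with half-period $4\times10^{-7}$. A scheme that holds samples of this signal and meets the same bound on $V$ can keep each sample for at most $9.68\times10^{-5}$ time units. It therefore needs more than $10^4$ packets.

## VII. Conclusions

We determined how many more transmissions a causal tracking scheme needs than a clairvoyant planner, for control-affine plants with independent input directions and a locally exponentially tracking controller. Without preview, and up to a fixed traffic rate, the optimal ratio is asymptotic to $\ln(1/\delta)/\ln(\delta/\varepsilon)$ when this quantity and $\delta/\varepsilon$ diverge. Decentralized ETMs attain it over asynchronous quantized networks that sample at intervals of order $\delta$ and acknowledge arrivals. Logarithmic ratios also hold for output tracking of the disturbed normal form (19), with ideal links at higher relative degree. The exact constant at a fixed $\delta/\varepsilon$, redundant actuators, non-affine inputs and packet losses remain open.
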